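# The Critical Order of Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many derivatives of the critic a stochastic policy gradient needs, at one sampled action, to match the exact expected update. For a Gaussian policy on $\mathbb R^n$ and trigonometric critics whose frequencies satisfy $f^\top\Sigma f\le\Omega^2$, there is a sharp threshold at an explicit order $M^*(n,\Omega)$. Above it, an estimator that is exactly unbiased for all smooth critics has an exponentially small noise-to-signal ratio across the band. Below it, every unbiased linear estimator has an exponentially large ratio, and in the worst case even nonlinear estimators do essentially no better than returning zero. The threshold is $\Omega^2/2$ in low dimension and $\Omega^2$ in high dimension, and we find the whole curve between the two.

## 1 Introduction

A policy gradient method must average a critic over the actions of its policy. *Stochastic policy gradients* use a sampled action for this (Williams, 1992), while *expected policy gradients* (EPG) compute the integral (Ciosek & Whiteson, 2018). The first approach needs only local information about the critic, and the second has no sampling noise.

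Fellows, Ciosek & Whiteson (2018) studied both in the frequency domain. They classified sampling methods by their *order* $M$, the number of derivatives placed on the critic, and identified the cases $M=0,1,2$ with known estimators. They also showed that the exact Gaussian update for the critic $\cos(f^\top a-h)$ carries a damping factor $\exp(-\frac12f^\top\Sigma f)$. The noise of the standard estimators carries no such factor, so at high frequencies it buries the gradient. This raises a question: **at what order does a single sampled action see through the damping?**

The closest earlier results do not settle this. Parmas & Sugiyama (2021) parametrise the unbiased single-sample linear estimators with $M\le1$. Ambrogioni & van Gerven (2019) use Taylor polynomials of any order about the mean and bound their error from above. Roberts & Tedrake (2008) and Han & Yang (2026) analyse the noise-to-signal ratio of particular low-order methods. We know of no earlier bound that is sharp over all estimators of a given, arbitrary order.

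In this paper, we show that the answer for the band $f^\top\Sigma f\le\Omega^2$ is
$$
M^*(n,\Omega)=\max_{0\le r\le\Omega}\Psi(r),\qquad 
\Psi(r)=\frac{\Omega^2-r^2}{2}+\frac{2\Omega r}{1+\sqrt{1+4r^2/n}},\tag{1}
$$
up to $o(\Omega^2)$, uniformly in $n$. For $n\ll\Omega^2$, this is $\Omega^2/2$, the exponent of the damping factor itself. It is about $0.79\,\Omega^2$ at $n=\Omega^2$, and it approaches $\Omega^2$ for $n\gg\Omega^2$. Neither bias nor nonlinearity lowers it.

Our proofs draw on several classical ideas. The two terms of $\Psi$ reflect the sharp degree constants for *fast decreasing polynomials* (see Saff & Totik, 1997) and *incomplete polynomials* (Lorentz, 1977; Saff & Varga, 1978). We prove the versions we need. We also use the inscribed ellipse method (Sarantopoulos, 1991) and the random walk associated with Gegenbauer polynomials (Gallardo, 1984). The main new device attaches an exactly unbiased estimator to each path of this walk.

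## 2 Background

Fix a state. The policy is $\mathcal N(\mu,\Sigma)$ on $\mathbb R^n$, and the sampled action is $a=\mu+\Sigma^{1/2}z$ with $z$ standard normal. Write $q(z)=\hat Q(a)$ for the critic. A cosine of frequency $f$ in $a$ has frequency $\omega=\Sigma^{1/2}f$ in $z$, so the band is $|\omega|\le\Omega$.

We write $b=\Omega^2$ and $\omega=r\xi$ with $|\xi|=1$. Unless stated otherwise, $\delta\in(0,\frac12)$ is fixed and $\Omega$ is large. The letter $c$ denotes a positive constant that may change between occurrences. Both $c$ and the meaning of "large" depend only on $\delta$, and never on $n$.

### 2.1 Policy Gradient Estimators

For $j\in\{0,1,2\}$, let $I_j[q]=\mathbb E\,\nabla^jq(z)$. The identities of Bonnet and Price give the EPG updates as
$$\nabla_\mu I_0=\Sigma^{-1/2}I_1,\qquad \nabla_\Sigma I_0=\tfrac12\Sigma^{-1/2}I_2\Sigma^{-1/2}.$$
An *estimator of order $M$* for $I_j$ is an expression
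$$G[q](z)=\sum_{|\alpha|\le M}c_\alpha(z)\,\partial^\alpha q(z),$$
where the $c_\alpha$ are square-integrable functions of $z$ with values in the real $j$-tensors. It is *unbiased* if $\mathbb EG[q]=I_j[q]$ for every smooth $q$ whose derivatives grow at most polynomially. Score function estimators, reparameterisation estimators and their interpolations all have this form.

### 2.2 Fourier Analysis

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the complex $L^2$ inner product and norm over $z$, summed over tensor entries. Define
$$P(\omega)=\sum_\alpha c_\alpha(z)(i\omega)^\alpha,\qquad e_\omega=e^{-i\omega^\top z},\qquad F(\omega)=(i\omega)^{\otimes j}e^{-r^2/2}e_\omega .$$
We call the polynomial $P$ the *symbol* of $G$. On $q=e^{i\omega^\top z}$, the error of $G$ is $e^{i\omega^\top z}(P-F)$.

The estimator is unbiased exactly when this error has mean zero for all $\omega$. Indeed, Fourier inversion passes from exponentials to compactly supported $q$, and a smooth cutoff then allows polynomial growth. In particular, unbiased estimators satisfy $\langle P,F\rangle=\|F\|^2$.

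For $q=\cos(\omega^\top z-h)$ with a uniform phase $h$, the *noise-to-signal ratio* is
$$R_P(\omega)=\frac{\mathbb E_{h,z}|G[q]-I_j[q]|^2}{\mathbb E_h|I_j[q]|^2}=\frac{\|P(\omega)-F(\omega)\|^2}{\|F(\omega)\|^2}.$$
Let $R^*=\sup_{0<|\omega|\le\Omega}R_P(\omega)$. An unbiased estimator must be averaged over about $R^*$ samples before its signal matches its noise throughout the band.

### 2.3 Spherical Harmonics

Put
$$\varphi_N(r)=\frac{r^Ne^{-r^2/2}}{\sqrt{N!}},\qquad T_N(r)=\sum_{l>N}\varphi_l(r)^2=\int_0^r2v\,\varphi_N(v)^2\,dv .$$
Thus $\varphi_N(r)^2$ is a Poisson probability with mean $r^2$, and $T_N$ is the corresponding tail. The function $\varphi_N$ peaks at $\sqrt N$, is at most $1$, and has $(\log\varphi_N)''\le-1$. Hence
$$\varphi_N(r)\le e^{-(r-\sqrt N)^2/2}\qquad(r\ge0).\tag{2}$$

Let $(K_N)$ be the Markov chain that starts at $0$ and always moves from $0$ to $1$. From $k\ge1$, it moves to $k-1$ with probability $k/(2k+n-2)$ and to $k+1$ otherwise. Write $\nu_N(k)=\mathbb P(K_N=k)$.

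Define $\kappa(u)\ge0$ by $\kappa(\kappa+n)=nu$. The second term of $\Psi(r)$ is $\Omega\kappa(r^2)/r$. The function $\kappa$ is 1-Lipschitz, $\kappa(r^2)/r$ is increasing and at most $\min(r,\sqrt n)$, and $\kappa(u)/u$ is decreasing. Consequently,
$$\max\big(\tfrac b2,\;b-\tfrac{b^2}n\big)\le M^*\le\min\big(\tfrac b2+\Omega\sqrt n,\;b\big),\qquad M^*(n,\lambda\Omega)\le\lambda^2M^*(n,\Omega)\quad(\lambda\ge1).\tag{3}$$

Appendix A proves the following facts.

**Lemma 1 (Harmonic Walk).**

(a) *We have $e_{r\xi}=\sum_{N,k}\varphi_N(r)h_{Nk}(\xi)$, where $r^kh_{Nk}(\xi)$ is a homogeneous harmonic polynomial of degree $k$ in $\omega$. Its coefficients are $(-i)^N$ times real polynomials in $z$. For each $\xi$, the $h_{Nk}(\xi)$ are orthogonal and $\|h_{Nk}(\xi)\|^2=\nu_N(k)$.*

(b) *If $0<\epsilon\le1$ and $b\ge4/\epsilon^2$, then*
$$\mathbb P\Big(\max_{N\le2b}|K_N-\kappa(N)|>\epsilon b\Big)\le2e^{-\epsilon^4b/256}.$$

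## 3 Main Result

An estimator with symbol $F$ would be exact, but $F$ is not a polynomial, and approximating it directly introduces bias. We instead approximate the Poisson tails $T_N$. Their differences telescope however they are approximated, which keeps the bias at zero.

For integers $0\le k\le N\le b$ of equal parity, set
$$d(N,k)=\frac{k\Omega}{\sqrt N}+\frac{b-N}2+\delta b,$$
reading the first term as zero when $N=0$. The approximation we need is proved in Appendix B.

**Lemma 2 (Polynomial Poisson Tails).** *For such $N$ and $k$, there is a real even polynomial $S_{Nk}(r)$, divisible by $r^{N+k+2}$ and of degree at most $N+d(N,k)+2$, such that*
$$|S_{Nk}-T_N|\le e^{-cb}\min(\varphi_N,\varphi_{N+1})\quad\text{on }[0,\Omega].$$

**Theorem 1 (Above the Critical Order).** *If $M\ge M^*(n,\Omega)+\delta\Omega^2$, then $I_j$ has an unbiased estimator of order $M$ with $R^*\le e^{-c\Omega^2}$.*

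*Proof.* We first take $j=0$ and construct an unbiased estimator of order at most $M^*+3\delta b$ with $R_P(\omega)\le e^{-cb}$ for $r\le(1-\delta)\Omega$.

Let $L=\lfloor b\rfloor$, and let $\mathcal G$ be the event that $K_N\le\kappa(N)+\delta^2b$ for all $N\le L$. Lemma 1(b) gives $\mathbb P(\mathcal G)\ge1-e^{-cb}$. On $\mathcal G$,
$$d(N,K_N)\le\Psi(\sqrt N)+2\delta b\le M^*+2\delta b.\tag{4}$$
For $N\ge\delta^2b$, this follows from the definition of $\mathcal G$. For smaller $N$, it follows from $K_N\le N$.

**One estimator for each path.** Given a path $K\in\mathcal G$, put $S_{-1}=1$, $S_N=S_{N,K_N}$ for $0\le N<L$, and $S_L=0$. The differences $D_N=S_{N-1}-S_N$ sum to $1$ identically. Define
$$P^K(\omega)=\sum_{N=0}^L\frac{\sqrt{N!}\,D_N(r)}{r^N}\,\frac{h_{N,K_N}(\xi)}{\nu_N(K_N)}.$$
Since $K_N\le K_{N-1}+1$, both $S_{N-1}$ and $S_N$ are divisible by $r^{N+K_N}$. Therefore $D_N/r^N$ is $r^{K_N}$ times a polynomial in $r^2$.

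By Lemma 1(a) and (4), $P^K$ is a polynomial in $\omega$ of degree at most $M^*+2\delta b+2$. Its $N$th term is $(-i)^N$ times a real polynomial with the parity of $N$, so the coefficients $c_\alpha$ are real. Orthogonality gives, for every $\omega\in\mathbb R^n$,
$$\langle P^K(\omega),e_\omega\rangle=e^{-r^2/2}\sum_ND_N(r)=e^{-r^2/2}.$$
Hence $P^K$ is unbiased, and so is the finite average $P=\mathbb E[P^K\mid\mathcal G]$.

**The variance of the average.** Let $0<r\le(1-\delta)\Omega$. We claim that, with $\varepsilon=e^{-cb}$,
$$|D_N|\le\varphi_N(\varphi_N+\varepsilon)\qquad(0\le N\le L).$$
For $N<L$, this follows from Lemma 2 and $T_{N-1}-T_N=\varphi_N^2$, where $T_{-1}=1$. For $N=L$, we also use the geometric series bound $T_{L-1}\le\varphi_L^2/\delta$ and the bound $\varphi_L\le e^{-cb}$ from (2).

Now $\mathbb P(K_N=k\mid\mathcal G)\le\nu_N(k)/\mathbb P(\mathcal G)$. Summing over pairs with $\nu_N(k)>0$, we obtain
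$$
1+R_P(\omega)=\frac{\|P\|^2}{\|F\|^2}
=\sum_{N,k}\frac{\mathbb E[D_N\mathbf 1_{K_N=k}\mid\mathcal G]^2}{\varphi_N^2\,\nu_N(k)}
\le\frac{\sum_{N\le L}(\varphi_N+\varepsilon)^2}{\mathbb P(\mathcal G)}
\le\frac{(1+\varepsilon\sqrt{L+1})^2}{\mathbb P(\mathcal G)}.
$$
The right side is at most $1+e^{-cb}$.

To cover the whole band, run the construction with $\Omega/(1-\delta)$ in place of $\Omega$. By (3), this adds $O(\delta b)$ to the order. For $j>0$, apply the estimator to each entry of $\nabla^jq$, which adds $j$ to the order and leaves $R_P$ unchanged. Dividing $\delta$ by an absolute constant completes the proof. ∎

The converse rests on a growth inequality, proved in Appendix C. Let $d\xi$ be the uniform probability measure on the sphere.

**Lemma 3 (Ellipse Inequality).** *Let $\Omega>0$ be arbitrary. Let $U$ be a Hilbert-space-valued polynomial of degree at most $m$, with $\|U(\omega)\|\le Be^{-|\omega|^2/2}$ for $|\omega|\le\Omega$. Let $U_k(r)\in L^2(d\xi)$ be the degree-$k$ spherical harmonic component of $\xi\mapsto U(r\xi)$. For $0<r\le\Omega$, $s>0$ and $\theta=\operatorname{arsinh}(\Omega\sinh(s)/r)$,*
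$$e^{r^2/2}\Big(\sum_ke^{2k\theta}\|U_k(r)\|^2\Big)^{1/2}\le B\exp\Big(ms-\frac{b-r^2}2\tanh s\Big).$$

**Theorem 2 (Below the Critical Order).** *If $M\le M^*(n,\Omega)-\delta\Omega^2$, then every unbiased estimator of order $M$ for $I_j$ has $R^*\ge e^{c\Omega^2}$. Every estimator of order $M$, biased or not, has $R^*\ge1-e^{-c\Omega^2}$.*

*Proof.* Assume that $R^*<\infty$. Let $B$ be the supremum of $\|P\|/\|F\|$ over the band, so that $B\le1+\sqrt{R^*}$. Contract $P(\omega)$ with $(-i\omega/b)^{\otimes j}$. The result $U$ has degree at most $M+j$ and satisfies the hypothesis of Lemma 3. Consider the correlation
$$\rho(r)=\int\frac{\langle P(r\xi),F(r\xi)\rangle}{\|F(r\xi)\|^2}\,d\xi=\Big(\frac b{r^2}\Big)^je^{r^2/2}\int\langle U(r\xi),e_{r\xi}\rangle\,d\xi .$$

Let $\mathsf N$ be Poisson with mean $r^2$, independent of the walk. By Lemma 1(a), the degree-$k$ component of $e_{r\xi}$ has squared norm $\mathbb P(K_{\mathsf N}=k)$. Split the harmonics at a real number $k_0$, apply Cauchy–Schwarz to each part, and use Lemma 3 on the part with $k\ge k_0$:
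$$|\rho(r)|\le B\Big(\frac b{r^2}\Big)^j\Big[\mathbb P(K_{\mathsf N}<k_0)^{1/2}+\exp\Big((M+j)s-\frac{b-r^2}2\tanh s-k_0\theta\Big)\Big].\tag{5}$$

Let $r^*$ attain the maximum in (1), and choose
$$\eta=\delta/4,\qquad r=\max(r^*,\eta\Omega),\qquad k_0=\kappa(r^2)-\eta^2b .$$
A Chernoff bound gives $|\mathsf N-r^2|\le\eta^2b/2$ outside an event of probability $e^{-cb}$. Since $\kappa$ is 1-Lipschitz, Lemma 1(b) then gives $\mathbb P(K_{\mathsf N}<k_0)\le e^{-cb}$.

Monotonicity of $\kappa(r^2)/r$ gives $\Psi(r)\ge M^*-\eta^2b/2$. The exponent in (5) vanishes at $s=0$, and its derivative there is
$$M+j-\frac{b-r^2}2-\frac{k_0\Omega}r\le M+j-\Psi(r)+\eta b\le-\frac{\delta b}2 .$$
Because $|k_0|\le b$ and $\Omega/r\le1/\eta$, the remainder is $O(bs^3)$ with a constant depending only on $\delta$. A small fixed $s$ therefore yields $|\rho(r)|\le Be^{-cb}$.

If the estimator is unbiased, then $\rho=1$, so $B\ge e^{cb}$ and the first claim follows. In general, expanding the square in $R_P$ gives $R^*\ge1-2\operatorname{Re}\rho(r)$. Either $R^*>1$, or $B\le2$ and this inequality gives the second claim. ∎

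A nonlinear method can identify a single cosine from a few derivatives. This advantage disappears for linear combinations of cosines.

**Corollary 2.1 (Nonlinear Estimators).** *Let $M\le M^*(n,\Omega)-\delta\Omega^2$. There is a nonzero random critic*
$$q(z)=\sum_i\lambda_i\big(A_i\cos\omega_i^\top z+B_i\sin\omega_i^\top z\big)$$
*with finitely many fixed frequencies $0<|\omega_i|\le\Omega$, fixed weights $\lambda_i$, and independent standard normal $A_i,B_i$, such that*
$$\mathbb E\,|\Gamma-I_j[q]|^2\ge(1-e^{-c\Omega^2})\,\mathbb E\,|I_j[q]|^2$$
*for every measurable function $\Gamma$ of $z$ and $(\partial^\alpha q(z))_{|\alpha|\le M}$.*

The proof is in Appendix D. Above the threshold, Theorem 1 gives relative mean squared error at most $e^{-c\Omega^2}$ for every random critic of this form.

## 4 Applications

### 4.1 Methods of Fixed Order

Inequality (5) holds for every $\Omega$, so it also gives a non-asymptotic bound. For an unbiased estimator, $\rho=1$ and $B^2=1+R^*$. Let $\Omega>1$ and take $r=1$, $k_0=0$ and $e^s=\Omega$. Since $(b-1)\tanh s\ge b-3$, we get
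$$1+R^*\ge e^{\Omega^2-3}\,\Omega^{-2M-6j}.$$
The plain estimator $\nabla^jq(z)$ has $1+R^*=e^{\Omega^2}$. No unbiased combination of the methods with $M=0,1,2$ improves on it by more than a polynomial factor, even with action-dependent weights.

### 4.2 Hybrid Critics

For $q=\sum_i\lambda_i\cos(\omega_i^\top z-h_i)$ with $0<|\omega_i|\le\Omega$ and arbitrary phases, Theorem 1 and the triangle inequality give
$$\|G[q]-I_j[q]\|\le e^{-c\Omega^2}\sum_i|\lambda_i|\,|\omega_i|^je^{-|\omega_i|^2/2}.$$
The noise from each component thus inherits that component's own damping factor. The estimator does not need to know the frequencies, and it stays unbiased if the critic also has polynomial, radial or out-of-band components.

### 4.3 Revisiting Expansions about the Mean

Suppose that derivatives are available at the mean action and that bias is acceptable. The Taylor estimator of Ambrogioni & van Gerven (2019) replaces $e^{-r^2/2}$ by its truncated power series. At $r=\Omega$ and $M=\tau b$, the integral remainder and Stirling's formula give the relative error
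$$\exp\Big(\tfrac b2(1+\tau-\tau\log\tau)+o(b)\Big).$$
That estimator therefore needs order about $3.59\,\Omega^2$.

Using the polynomial $A$ of Appendix B with $r_1=0$ in place of the series gives relative error $e^{-cb}$ at order $(\frac12+\delta)\Omega^2$, in every dimension. The constant $\frac12$ is optimal: contract the symbol as in Theorem 2, and apply Lemma 3 with $r/\Omega$ and $s$ small. The excess $M^*-\Omega^2/2$ is thus the cost of observing the critic at a sampled action instead of at the mean.

### 4.4 Radial Basis Functions

Without a band limit, the transition need not be sharp. Let $q$ be the centred Gaussian process with covariance $e^{-v|z-z'|^2/2}$, which is a white-noise superposition of radial basis functions. The least mean squared error for $I_1$, over all functions of $z$ and the derivatives up to order $M$, is exactly $\sum_{m>M}E_m$, where
$$\sum_{m\ge0}E_mt^m=\frac{nv\,\big(t+v(1-t^2)\big)}{\big[(1+v(1+t))(1+3v(1-t))\big]^{n/2+1}}.\tag{6}$$

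To see this, note that the best predictor given $z$ is linear. Its symbol is the projection of $F$ onto polynomials of degree at most $M$, under the spectral measure $\mathcal N(0,vI)$. Let $E_m$ be the squared norm of the $m$th Hermite component of $F$ in $\omega$. Mehler's formula gives
$$\sum_mE_mt^m=\mathbb E\langle F(\omega),F(\omega')\rangle=\mathbb E\big[\omega^\top\omega'\,e^{-|\omega|^2-|\omega'|^2+\omega^\top\omega'}\big],$$
where $\omega,\omega'\sim\mathcal N(0,vI)$ have correlation $t$. Integrating in the independent variables $\omega\pm\omega'$ yields (6).

Now fix $n$, put $t=e^{-x/v}$ and let $v\to\infty$. Divided by its value at $t=1$, (6) tends to $(1+2x)(1+3x)^{-n/2-1}$, the Laplace transform of a mixture of two gamma laws. The relative error therefore tends to a continuous function of $M/v$.

## 5 Conclusions

For band-limited trigonometric critics, the best estimator of order $M$ passes abruptly from uninformative to nearly exact at the order (1). The threshold is the same for the value, the mean update and the covariance update, and the action dimension changes it by at most a factor of two.

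These results concern Gaussian policies, one on-policy action and a full ball of frequencies. A known finite set of frequencies may allow a lower order, and we make no claim about the cost of computing high derivatives. The width of the transition window, and the critical order for other policies, remain open.

## A The Harmonic Walk

*Proof of Lemma 1.* (a) The Hermite generating function gives
$$e_{r\xi}=\sum_N\varphi_N(r)h_N(\xi),\qquad h_N(\xi)=\frac{(-i)^N\mathrm{He}_N(\xi^\top z)}{\sqrt{N!}},$$
and
$$\langle h_N(\xi),h_{N'}(\xi')\rangle=\mathbf 1_{N=N'}(\xi^\top\xi')^N.\tag{7}$$
Let $Z_k$ be the zonal spherical polynomial of degree $k$, normalised by $Z_k(1)=1$. For $t=\xi^\top\xi'$, the Gegenbauer recurrence reads $tZ_0=Z_1$ and
$$tZ_k=\frac{k+n-2}{2k+n-2}Z_{k+1}+\frac{k}{2k+n-2}Z_{k-1}\qquad(k\ge1).$$
For $n=1$, only $k=0,1$ and $t=\pm1$ occur, and the recurrence still holds. Induction gives $t^N=\sum_k\nu_N(k)Z_k(t)$.

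Let $h_{Nk}$ be the degree-$k$ harmonic component of $h_N$ in $\xi$. Projecting (7) onto degree $k$ in $\xi$ and degree $k'$ in $\xi'$ gives
$$\langle h_{Nk}(\xi),h_{N'k'}(\xi')\rangle=\mathbf 1_{N=N',\,k=k'}\,\nu_N(k)Z_k(\xi^\top\xi').$$
Setting $\xi'=\xi$ proves (a).

(b) Let $X_N=K_N(K_N+n-2)-(n-1)N$. From state $k$, it changes by $2k$ on an upward step and by $-2(k+n-2)$ on a downward step. It is therefore a martingale, with increments at most $4(b+n)$ in absolute value for $N\le2b$. By the maximal Azuma inequality,
$$\max_{N\le2b}|X_N|\le\epsilon^2b(b+n)/2$$
outside an event of probability $2e^{-\epsilon^4b/256}$. Moreover,
$$(K_N-\kappa(N))(K_N+\kappa(N)+n)=X_N+2K_N-N.$$
Outside that event, the right side has absolute value at most $\epsilon^2b(b+n)/2+2b\le\epsilon^2b(b+n)$. If $|K_N-\kappa(N)|>\epsilon b$, the absolute value of the left side would exceed this bound. ∎

## B Polynomial Approximation

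We first find a real polynomial $g\in r^k\mathbb R[r^2]$ such that
$$\deg g\le d(N,k),\qquad|e^{r^2/2}g-\varphi_N|\le e^{-cb}\ \text{ on }[0,\Omega].\tag{8}$$
It is built from three factors. Put $\eta=\delta/25$ and $\ell=\lceil\eta b\rceil$. The recurrences used below are the classical Laguerre and Jacobi recurrences (Szegő, 1975).

**The bump.** For real $x,y$, we have $|\varphi_N(x+iy)|=\varphi_N(|x+iy|)e^{y^2}\le e^{y^2}$. Let $W_N$ be the Chebyshev series of $\varphi_N$ on $[-\Omega,\Omega]$, truncated at degree $\ell$. It has the parity of $N$.

An analytic function bounded by $H$ in the Bernstein ellipse of parameter $e^s$ has truncation error at most $2He^{-\ell s}/(e^s-1)$ (Trefethen, 2013, Theorem 8.2). Taking $s=\eta/4$ and $H=e^{b\sinh^2s}$ gives
$$|W_N-\varphi_N|\le e^{-c_0b}\ \text{ on }[-\Omega,\Omega],\qquad c_0=\eta^2/10.$$
Fix $\eta_1\in(0,\eta]$ with $\eta_1\log(e/\eta_1)\le c_0$.

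**The damping factor.** For any $r_1\in[0,\Omega]$, we construct an even polynomial $A$ of degree at most $(b-r_1^2)/2+10\ell$ with
$$0\le e^{r^2/2}A\le1\ \text{ on }[0,\Omega],\qquad e^{r^2/2}A\ge1-e^{-cb}\ \text{ on }[r_1,\Omega].$$
Let $y_1=(b-r_1^2)/2$ and $J=\lceil y_1/4\rceil+\ell$. The orthonormal polynomials for $e^{-y}dy$ on $[0,\infty)$ satisfy
$$y\psi_i=(i+1)\psi_{i+1}+(2i+1)\psi_i+i\psi_{i-1}.$$
For $p=\ell^{-1/2}\sum_{i=J}^{J+\ell-1}\psi_i$, the probability density $p^2e^{-y}$ therefore has mean
$$\bar y\ge4J-2J/\ell\ge y_1+\ell.$$
Let $Y$ have density proportional to $y^\ell p^2e^{-y}$. Jensen's inequality and $y_1\le b/2$ give
$$\mathbb P(Y\le y_1)\le(y_1/\bar y)^\ell\le(1+2\eta)^{-\ell}.$$
Define $A(r)=e^{-r^2/2}\,\mathbb P\big(Y>(b-r^2)/2\big)$. The tail $\mathbb P(Y>y)$ is $e^{-y}$ times a polynomial of degree $2J+3\ell-2$, so $A$ has all the stated properties.

**The vanishing factor.** Suppose that $N\ge\eta_1b$, and let $r_1=(1-\eta)\sqrt N$. We construct an even polynomial $C$, divisible by $r^k$ and of degree at most $k\Omega/\sqrt N+10\ell+2$, with
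$$0\le C\le1\ \text{ on }[0,\Omega],\qquad C\ge1-e^{-cb}\ \text{ on }[r_1,\Omega].$$
Let $\alpha=\lfloor k/2\rfloor$ and $t=(1-2\eta)\sqrt N/\Omega$. This time, let $J$ be the least positive integer with $2J+\alpha\ge\alpha/t$, so that $2J+\alpha\le\alpha/t+2$.

The orthonormal polynomials for $v^\alpha dv$ on $[0,1]$ satisfy $v\psi_i=a_{i+1}\psi_{i+1}+d_i\psi_i+a_i\psi_{i-1}$. With $\sigma_i=2i+\alpha$, for $i\ge J$ we have
$$d_i=\frac12+\frac{\alpha^2}{2\sigma_i(\sigma_i+2)}\le\frac{1+t^2}2,\qquad a_i=\frac{\sigma_i^2-\alpha^2}{4\sigma_i\sqrt{\sigma_i^2-1}}\ge\frac{1-t^2}4.$$
For $p=\ell^{-1/2}\sum_{i=J}^{J+\ell-1}(-1)^i\psi_i$, the density $p^2v^\alpha$ therefore has mean $\bar v\le t^2+1/(2\ell)$. Writing $v_1=r_1^2/b$, we get $v_1-\bar v\ge\eta\eta_1/2$.

Let $V$ have density proportional to $(1-v)^\ell p^2v^\alpha$. By Jensen's inequality,
$$\mathbb P(V>v_1)\le\Big(\frac{1-v_1}{1-\bar v}\Big)^\ell\le(1-\eta\eta_1/2)^\ell.$$
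Set $C(r)=\mathbb P(V\le r^2/b)$. It is divisible by $r^{2\alpha+2}$, and its degree is
$$2(2J+\alpha)+6\ell-2\le k/t+6\ell+2.$$
Finally, $k/t\le k\Omega/\sqrt N+4\ell$, because $k\Omega/\sqrt N\le b$.

**Assembling the factors.** If $N\ge\eta_1b$, take $g=ACW_N$, with $r_1=(1-\eta)\sqrt N$ in both $A$ and $C$. On $[r_1,\Omega]$, the three estimates give the error bound in (8). On $[0,r_1]$, both $\varphi_N$ and $|W_N|$ are at most $e^{-cb}$ by (2), which gives the same bound.

If $N<\eta_1b$, take $g=A\,r^NW_0/\sqrt{N!}$ with $r_1=0$. The error bound follows because
$$\Omega^N/\sqrt{N!}\le(e/\eta_1)^{\eta_1b/2}\le e^{c_0b/2}.$$
In both cases $g\in r^k\mathbb R[r^2]$, and
$$\deg g\le\frac{k\Omega}{\sqrt N}+\frac{b-N}2+22\ell+2\le d(N,k).$$
This proves (8).

*Proof of Lemma 2.* Define
$$S_{Nk}(r)=\lambda\int_0^r2v\,\frac{v^Ng(v)}{\sqrt{N!}}\,dv,$$
with $\lambda$ chosen so that $S_{Nk}(\Omega)=T_N(\Omega)$. This polynomial has the stated parity, divisibility and degree.

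Since $N\le b$, the central limit theorem gives $T_N(\Omega)\ge1/4$. Then (8) gives $|\lambda-1|\le e^{-cb}$. The error $E=S_{Nk}-T_N$ thus vanishes at $0$ and $\Omega$, and satisfies $|E'(r)|\le2\varepsilon r\varphi_N(r)$ with $\varepsilon=e^{-cb}$.

Integrate from $0$ when $r\le\sqrt N$, and from $\Omega$ otherwise. Since $\varphi_N$ is unimodal, this gives $|E|\le\varepsilon b\,\varphi_N$. For $r\le1$, we have $\varphi_N(v)\le2\varphi_N(r)$ on $[0,r]$, so integrating from $0$ also gives $|E|\le2\varepsilon r^2\varphi_N$. These two bounds and $\varphi_{N+1}=r\varphi_N/\sqrt{N+1}$ prove the lemma. ∎

## C The Ellipse Inequality

*Proof of Lemma 3.* A homogeneous polynomial of degree $d$ contains only harmonics of degrees $d,d-2,\dots$ Hence $U_k(r)=r^kp_k(r^2)$, where $p_k$ is a polynomial with $k+2\deg p_k\le m$. The $p_k$ take values in mutually orthogonal subspaces. For complex $w$ with $|w|\le\Omega$, it follows that
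$$\Big\|\sum_kw^kp_k(|w|^2)\Big\|\le Be^{-|w|^2/2}.\tag{9}$$

Choose $t\in(0,1]$ so that $\lambda=b(1-t^2)/4$ satisfies $4\lambda\cosh^2s=b-r^2$. For complex $\zeta\ne0$, let
$$w_\pm=\frac\Omega2\big[t(\zeta^{-1}+\zeta)\pm(\zeta^{-1}-\zeta)\big],\qquad\text{so that}\quad w_+w_-=b-\lambda(\zeta+\zeta^{-1})^2.$$
By the degree bound,
$$H(\zeta)=\zeta^m\,e^{b/2-\lambda(1+\zeta^2)}\sum_kw_+^k\,p_k(w_+w_-)$$
extends to an entire function.

On the unit circle, $w_-=\overline{w_+}$ and $|w_+|\le\Omega$, and the exponential factor has modulus $e^{|w_+|^2/2}$. By (9) and the maximum principle, $\|H(e^{-s})\|\le B$.

At $\zeta=e^{-s}$, we have $w_+>0$, $w_+w_-=r^2$ and $w_+-w_-=2\Omega\sinh s$. Therefore $w_+=re^\theta$, and the sum equals $\sum_ke^{k\theta}U_k(r)$. Finally,
$$\frac b2-\lambda(1+e^{-2s})=\frac{r^2}2+\frac{b-r^2}2\tanh s.$$
Substituting into $\|H(e^{-s})\|\le B$ gives the claim. ∎

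## D Nonlinear Estimators

*Proof of Corollary 2.1.* By Theorem 2, every symbol of degree at most $M$ has $R^*\ge1-\varepsilon$, where $\varepsilon=e^{-cb}$. The sets
$$\mathcal C_\omega=\{P:R_P(\omega)\le1-2\varepsilon\},\qquad0<|\omega|\le\Omega,$$
therefore have empty intersection. They are closed and convex in the Hilbert space of coefficient tuples $(c_\alpha)$.

Take a finite set of frequencies whose values determine every polynomial of degree at most $M$. The intersection of the corresponding sets $\mathcal C_\omega$ is bounded, and hence weakly compact. It follows that finitely many sets $\mathcal C_{\omega_i}$ already have empty intersection.

The convex set
$$\{y:\text{for some }P,\ y_i\ge R_P(\omega_i)\text{ for all }i\}$$
is closed under increasing coordinates and omits the point $(1-2\varepsilon)\mathbf 1$. A separating hyperplane gives a probability vector $\pi$ with
$$\sum_i\pi_iR_P(\omega_i)\ge1-2\varepsilon\quad\text{for every }P.$$
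Set $\lambda_i^2=\pi_i/\|F(\omega_i)\|^2$. Then $\mathbb E|I_j[q]|^2=1$, and the estimator with symbol $P$ has mean squared error $\sum_i\pi_iR_P(\omega_i)$.

Given $z$, the observed derivatives and $I_j[q]$ are jointly Gaussian and centred, so the best $\Gamma$ is linear in the derivatives. By stationarity, the covariance of the derivatives does not depend on $z$, and their covariance with $I_j[q]$ is bounded in $z$. The coefficients of the best $\Gamma$ are therefore bounded. It is thus an estimator of order $M$, and its error is at least $1-2\varepsilon$. ∎
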